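# How Many Groups Must a Task Belong To in Multi-Task Learning?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Groups of related tasks can be learned by weighting a sum of trace norms with fractional memberships and tuning these on validation data. The result is easy to interpret only if each task belongs to few groups. We determine the price of this requirement. For normalized data, allowing at most $K$ groups per task raises the optimal validation error per task by order $1/\log^2K$ in the worst case, up to a power of $\log\log K$. Equivalently, accuracy $\delta$ takes $\exp(\delta^{-1/2+o(1)})$ groups per task. The upper bound does not depend on the numbers of tasks, features or initial groups, and is achieved by a rounding scheme that never looks at the data. The lower bound holds for identity designs, on instances where every optimal grouping is diffuse.**

## I. Introduction

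Trace norm regularization couples the tasks of a multi-task learning problem by favoring regression matrices $W=[w_1\cdots w_T]\in\mathbb R^{P\times T}$ of low rank [1], [2]. When only some tasks are related, it can be applied group by group [3]. Frecon, Salzo and Pontil [4] learn the groups by minimizing a validation error over memberships $\theta_{t,l}\ge0$ with $\sum_l\theta_{t,l}=1$. These enter the training problem through the penalty

$$\Omega_\theta(W)=\sum_{l=1}^L\|W\operatorname{diag}(\theta_l)\|_{\rm tr}.\tag{1}$$

Nothing in this model prevents a task from being spread over all $L$ groups. Call the largest number of nonzero memberships of a task the *overlap* of $\theta$, so that partitions have overlap one. We ask what overlap is needed to perform almost as well as an arbitrary $\theta$.

Since the rows of $\theta$ are probability vectors, Maurey's sampling argument [5] suggests that an overlap polynomial in the inverse accuracy should be enough. However, a membership matters only through the other members of the group. For uniform $\theta$ the penalty is $\|W\|_{\rm tr}$, but if $L$ is very large, sampling each row independently turns it into $\sum_t\|w_t\|$. One may then suspect that no bounded overlap is enough. We show that both guesses are wrong.

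**Related Work.** The model of [4] extends the bilevel group Lasso of [6], and its guarantees concern the approximation of the lower-level solution. The closest general results are on sparsification. A sum of norms on $\mathbb R^m$ is approximated within a factor $1\pm\delta$ by reweighting $O(\delta^{-2}m\log(m/\delta)\log^{2.5}m)$ of its terms [7], and $O(m/\delta^2)$ terms suffice for absolute values of linear forms [8]. These bounds grow with the dimension, here $m=PT$.

In fact, reweighting cannot bound the overlap. Take $\theta_l=\frac12e_l+\frac1{2T}\mathbf 1$ for $l\in[T]$, and weights $c_l\geq 0$ with mean $\bar c$ that preserve (1) within 10%. Matrices with one nonzero column show that $(c_l+\bar c)/2\in[0.9,1.1]$. Hence every $c_l\ge0.7$, and the overlap remains $T$. For the group Lasso, [9] replaces overlapping groups by a partition. We know of no earlier dimension-free bound on the overlap required by (1), and of no superpolynomial lower bound.

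We borrow two ideas from other fields. Our rounding uses a slowly varying partition of unity, whose error is of second order, as in IMS localization [10]. Our lower bound adapts an argument from entanglement embezzlement [11], [12], where continuity of entropy forces an error of order $1/\log^2$ of the dimension, and a sine profile (attributed in [12] to Shor) attains it.

**Contributions and Outline.** Section II-A states the main result. In Section II-B we prove a second-order estimate for the polar factor of a matrix whose columns are weighted at many scales. It yields the rounding scheme of Section II-C, which is analyzed in Section II-D and extended to multiple data splits in Section II-E. Section III gives a dataset on which no choice of groups does substantially better.

**Notations.** We set $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $e_t$ a canonical basis vector. We write $x\lesssim y$ if $x\le Cy$. The constants $c,C>0$ are universal and may change between occurrences.

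## II. Sparse Groupings via Scale Splitting

### A. Bilevel framework

A *grouping* is a nonnegative matrix $\theta=[\theta_1\cdots\theta_L]$ with $T$ rows, each summing to one. Let $\Theta_L$ be the set of those with $L$ columns, and let $\Theta=\bigcup_L\Theta_L$. As in [4], for $\lambda,\epsilon>0$ we set

$$\begin{aligned}
f(W)&=\tfrac12\sum_t\|y_t-X_tw_t\|^2+\tfrac\epsilon2\|W\|_F^2,\\
\hat W(\theta)&=\operatorname{argmin}_W\ f(W)+\lambda\Omega_\theta(W),\\
\mathcal U(\theta)&=\tfrac12\sum_t\|y_t^{\rm(val)}-X_t^{\rm(val)}\hat w_t(\theta)\|^2 .
\end{aligned}$$

Let $\mu\ge\epsilon$ be the strong convexity modulus of $f$, let $W_0$ be its minimizer, and put
$$R=\|W_0\|_F/\sqrt T+\lambda/\mu.$$
Since $\Omega_\theta(W)\le\sum_t\|w_t\|$, the penalty is $\sqrt T$-Lipschitz, so $\|\hat W(\theta)\|_F\le R\sqrt T$. We call an instance *normalized* if $R\le1$, $\max_t\|X_t^{\rm(val)}\|\le1$ and $\sum_t\|y_t^{\rm(val)}\|^2\le T$. In that case $\mathcal U\le2T$ and

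$$|\mathcal U(\theta)-\mathcal U(\theta')|\le2\sqrt T\,\|\hat W(\theta)-\hat W(\theta')\|_F.\tag{2}$$

**Problem II.1** (Price of bounded overlap)**.** *Let $\Theta^{(K)}\subset\Theta$ consist of the groupings of overlap at most $K$. Determine*
$$\operatorname{gap}(K)=\sup\ \frac1T\Big(\inf_{\Theta^{(K)}}\mathcal U-\inf_\Theta\mathcal U\Big),$$
*where the supremum is over normalized instances of all sizes.*

**Theorem II.1.** *For every $K\ge16$,*
$$\frac1{\log^2K}\ \lesssim\ \operatorname{gap}(K)\ \lesssim\ \frac{(\log\log K)^7}{\log^2K}.$$

The two bounds are proved in Sections II-D and III-C.

### B. Splitting a group across scales

Sampling whole groups works when the nonzero memberships within each group have comparable sizes. We therefore begin by splitting each group according to the sizes of its entries.

Fix $a\in(0,1/4]$ and consider the probability distribution $\chi(k)=\tanh(a/2)e^{-a|k|}$ on $\mathbb Z$. For $d\in\mathbb R_+^T$, the *level* of a nonzero entry is $j(t)=\lfloor\log d_t\rfloor$. The *pieces* of $d$ are the vectors

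$$d^u_t=\chi(j(t)-u)\,d_t,\qquad u\in\mathbb Z,\tag{3}$$

with $d_t^u=0$ when $d_t=0$. They sum to $d$.

Let $Z$ have $T$ linearly independent columns $z_t$. We denote by $U(d)$ the polar factor $A(A^\top A)^{-1/2}$ of $A=Z\operatorname{diag}(d)$, computed on the support of $d$ and padded with zero columns. The gradient of $\|Z\operatorname{diag}(d)\|_{\rm tr}$ in $Z$ is $U(d)\operatorname{diag}(d)$. The next lemma says that splitting changes this gradient only at second order in $a$.

**Lemma II.1.** *Suppose $Z^\top Z\succeq e^{-2\Lambda}I$ with $\Lambda\ge1$. For $t$ in the support of $d$, let*
$$\eta_t=\sum_u\chi(j(t)-u)\,U(d^u)e_t-U(d)e_t .$$
*Then $\sum_td_t\|\eta_t\|^2\lesssim a^4\Lambda^{10}\sum_td_t(1+\|z_t\|^2)$.*

*Proof.* Discard the columns outside the support of $d$, which preserves the hypothesis. Let $\Pi_i$ be the coordinate projection onto level $i$, and set
$$m_i=\sum_{t:\,j(t)=i}d_t(1+\|z_t\|^2),\qquad b_j^2=e^{1-j}\sum_{k\ge0}e^{-k/4}m_{j-k}.$$
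We will show that, for each nonempty level $j$,

$$\Big\|\sum_u\chi(j-u)\big(U(d^u)-U(d)\big)\Pi_j\Big\|_F\lesssim a^2\Lambda^5b_j.\tag{4}$$

This suffices, because $d_t\le e^{j+1}$ on level $j$ and $\sum_je^{j+1}b_j^2\lesssim\sum_im_i$. Fix $j$, write $b=b_j$, and note that $\|\Pi_j\|_F\le b$.

*Step 1: Taylor expansion.* For $u\in\mathbb Z$ and $x\in[0,1]$, define
$$E=\sum_iE_i^u\Pi_i,\qquad E_i^u=a(|j-u|-|i-u|),\qquad A=e^{-j}Z\operatorname{diag}(d)e^{xE}.$$
The polar factor of $A$ is $U(d)$ at $x=0$ and $U(d^u)$ at $x=1$. Clearly $|E^u_i|\le a|i-j|$. Since $\chi$ is even and bounded by $a/2$, we also have

$$\Big|\sum_u\chi(j-u)E_i^u\Big|=a\sum_k\chi(k)\big(|i-j|-|k|\big)_+\le a^2(i-j)^2.\tag{5}$$

For $s>0$ put
$$H=A^\top A,\qquad N=sA(s^2I+H)^{-1},\qquad M=(s^2I-H)(s^2I+H)^{-1}.$$
Then $\|N\|,\|M\|\le1$, and the polar factor of $A$ equals $\frac2\pi\int_0^\infty N\,\frac{ds}s$. Differentiating in $x$, with $\dot A=AE$ and $\dot H=EH+HE$, gives $\dot N=NEM$ and $\dot M=MEM-E$. Since $E\Pi_j=0$, it follows that

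$$\dot N\Pi_j=\sum_{i\ne j}E_i^u\,N\Pi_iM\Pi_j,\qquad
\ddot N\Pi_j=2\sum_{i,i'\ne j}E_i^uE_{i'}^u\,N\Pi_iM\Pi_{i'}M\Pi_j.\tag{6}$$

*Step 2: Distant levels interact weakly.* Let $k\ge0$. Because $a\le1/4$,
$$\|A\Pi_{j-k}\|_F^2\le e^{1-j-k/2}m_{j-k}\le e^{-k/4}b^2.$$
Moreover $H\succeq e^{-2\Lambda}\big(e^{-j}\operatorname{diag}(d)e^{xE}\big)^2$. Inverting this inequality gives $\|H^{-1/2}\Pi_{j+k}\|\le e^{\Lambda-3k/4}$.

By functional calculus, $N^\top N$ and $(I-M)^2$ are at most $H/s^2$, while $N^\top N$ and $(I+M)^2$ are at most $s^2H^{-1}$. Therefore

$$\begin{aligned}
\|F\Pi_{j-k}\|_F&\le b\,e^{-k/8}/s&&\text{for }F\in\{N,\,I-M\},\\
\|F\Pi_{j+k}\|&\le s\,e^{\Lambda-k/8}&&\text{for }F\in\{N,\,I+M\}.
\end{aligned}\tag{7}$$

Let $\Gamma$ be either $N\Pi_iM\Pi_{i'}M\Pi_j$ or $N\Pi_iM\Pi_j$, with $i,i'\neq j$ and with $i'=i$ in the second case. Put $k=\max(|i-j|,|i'-j|)$. Observe that
$$\Pi_{i'}M\Pi_j=\Pi_{i'}(I+M)\Pi_j=-\Pi_{i'}(I-M)\Pi_j.$$
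Since $M$ is symmetric, we may thus apply (7) at any one of the projections $\Pi_i,\Pi_{i'},\Pi_j$. When its second line is used, the Frobenius norm is supplied by $\|\Pi_j\|_F\le b$. We obtain the three bounds
$$\|\Gamma\|_F\le b,\qquad \|\Gamma\|_F\le b\,e^{\Lambda-|\log s|},\qquad \|\Gamma\|_F\le b\,e^{\Lambda+|\log s|-k/8}.$$
The second comes from $\Pi_j$, and the third from whichever of $i,i'$ is farther from $j$. Their geometric mean with weights $1-\frac1\Lambda$, $\frac2{3\Lambda}$, $\frac1{3\Lambda}$ is $b\exp\big(1-\frac{|\log s|}{3\Lambda}-\frac k{24\Lambda}\big)$. Hence, uniformly in $u$ and $x$,

$$\int_0^\infty\|\Gamma\|_F\,\frac{ds}s\lesssim b\Lambda\,e^{-k/(24\Lambda)}.\tag{8}$$

*Step 3: Averaging.* Write $N(1)-N(0)=\dot N(0)+\int_0^1(1-x)\ddot N(x)\,dx$, and average over $u$ with weights $\chi(j-u)$. At $x=0$ the matrices $N$ and $M$ do not depend on $u$, so (5) applies to the first term. By (6) and (8), the left side of (4) is at most a constant times
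$$a^2b\Lambda\Big(\sum_{k\ge1}k^2e^{-k/(24\Lambda)}+\sum_{k,k'\ge1}kk'e^{-\max(k,k')/(24\Lambda)}\Big)\lesssim a^2\Lambda^5b.\qquad\square$$

### C. Rounding scheme

**Algorithm 1** Rounding by scale splitting

**Require:** Grouping $\theta\in\Theta_L$ and accuracy $\delta\in(0,1/4]$.

Set $\Lambda=2\log(1/\delta)$, $a=\delta^{1/2}\Lambda^{-5/2}$ and $J=\lceil\Lambda/a\rceil$.

1. **Split.** Replace each column $d$ of $\theta$ by its pieces $d^u$ from (3).
2. **Truncate.** Set $d^u_t$ to zero if $|j(t)-u|>J$. Delete zero columns.
3. **Sample.** Independently keep each column $g$ with probability $p_g=\min(1,\delta^{-4}\|g\|_\infty)$. If it is kept, replace it by $g/p_g$.
4. **Repair.** Divide each row whose sum lies in $[1/2,2]$ by that sum. Assign every other task entirely to one additional group.

**Ensure:** The resulting grouping $\theta'$.

Steps 1 and 2 can be performed together, producing $2J+1$ entries for each nonzero entry of $\theta$. No singular value decomposition is needed.

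### D. Approximation guarantees

**Theorem II.2.** *The output of Algorithm 1 always has overlap at most $e^{CJ}$, where $J\lesssim\delta^{-1/2}\log^{7/2}(1/\delta)$. Its expected number of groups is at most $CLJ$. For every instance,*
$$\mathbb E\,\|\hat W(\theta')-\hat W(\theta)\|_F^2\lesssim\delta^2R^2T.$$

*Proof.* After Step 2, the nonzero entries of a column differ by a factor of at most $e^{3J+1}$. After Step 3, each column has an entry of size at least $\delta^4$, so all nonzero entries are at least $\delta^4e^{-3J-1}$. The final overlap is therefore at most $2\delta^{-4}e^{3J+1}\le e^{CJ}$. A truncated piece $d^u$ vanishes for $u>J$ and has entries at most $e^{u+J+1}$. Summing the sampling probabilities gives $O(J)$ groups per original group.

For the error bound, rescale $W$ and the objective so that $\mu=R=1$, and hence $\lambda\le1$. Suppose $W$ and $W'$ minimize $f+\lambda\omega$ and $f+\lambda\omega'$, where $\omega,\omega'$ are convex. Strong convexity gives

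$$\|W-W'\|_F^2\le\big|(\omega'-\omega)(W)-(\omega'-\omega)(W')\big|\tag{9}$$

and, if $\omega,\omega'$ are differentiable,

$$\|W-W'\|_F\le\|\nabla\omega'(W)-\nabla\omega(W)\|_F.\tag{10}$$

We compare smoothed problems. Let $Z(W)$ be $W$ stacked above $\delta^2I_T$, so that $Z^\top Z\succeq e^{-2\Lambda}I$. Let $\vartheta$ be a nonnegative matrix with at most countably many columns and a finite vector of row sums $\mathbf s$. Then $\Omega_\vartheta\circ Z$ is convex, differentiable and $\|\mathbf s\|$-Lipschitz. Consequently, the minimizer $\tilde W(\vartheta)$ of $f+\lambda\Omega_\vartheta\circ Z$ has Frobenius norm at most $\sqrt T+\|\mathbf s-\mathbf 1\|$.

Let $\vartheta'$ be another such matrix, with row sums $\mathbf s'$, and let $\mathbf h$ list the $\ell_1$ distances between corresponding rows. Then $|\Omega_\vartheta(Z)-\Omega_{\vartheta'}(Z)|\le\|\mathbf h\|\|Z\|_F$, and (9) yields

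$$\|\tilde W(\vartheta)-\tilde W(\vartheta')\|_F^2\le\|\mathbf h\|\big(4\sqrt T+\|\mathbf s-\mathbf 1\|+\|\mathbf s'-\mathbf 1\|\big).\tag{11}$$

It remains to check that each operation moves the minimizer by $O(\delta^2T)$ in expected squared norm.

*Smoothing.* For a grouping $\vartheta$ we have $0\le\Omega_\vartheta\circ Z-\Omega_\vartheta\le\delta^2T$. By (9), $\|\tilde W(\vartheta)-\hat W(\vartheta)\|_F^2\le\delta^2T$. We use this for both $\theta$ and $\theta'$.

*Splitting.* Apply Lemma II.1 to each $\theta_l$ with $Z=Z(\tilde W(\theta))$, obtaining vectors $\eta_{t,l}$. Column $t$ of the gradient in $Z$ changes by $\sum_l\theta_{t,l}\eta_{t,l}$. By Jensen's inequality, the squared norm of the whole change is at most
$$\sum_{t,l}\theta_{t,l}\|\eta_{t,l}\|^2\lesssim a^4\Lambda^{10}(T+\|Z\|_F^2)\lesssim\delta^2T.$$
The gradient in $W$ is the top block of the gradient in $Z$, so (10) applies.

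*Truncation.* Each row loses the mass $\beta=\sum_{|k|>J}\chi(k)\le e^{-aJ}\le\delta^2$. Apply (11).

*Sampling.* At the minimizer for the truncated matrix, a column $g$ contributes a gradient of Frobenius norm at most $\|g\|$. The sampled gradient is unbiased, with total variance at most
$$\sum_g(p_g^{-1}-1)\|g\|^2\le\delta^4\sum_g\|g\|_1\le\delta^4T.$$
Apply (10). The same computation shows that the sampled row sums satisfy $\mathbb E\|\mathbf s-\mathbf 1\|^2\le(\beta^2+\delta^4)T\le2\delta^4T$.

*Repair.* In either case of Step 4, row $t$ moves by at most $3|s_t-1|$ in $\ell_1$. By (11) and the preceding bound, the expected squared displacement is $O(\delta^2T)$. □

*Proof of the upper bound in Theorem II.1.* Take $\delta=C_0(\log\log K)^7/\log^2K$ with $C_0$ a large constant. If $\delta>1/4$, use $\operatorname{gap}(K)\le2$. Otherwise $\log(1/\delta)\le2\log\log K$, so $J\lesssim C_0^{-1/2}\log K$ and the output has overlap at most $K$. By (2), every $\theta$ then has a rounding $\theta'\in\Theta^{(K)}$ with $\mathcal U(\theta')-\mathcal U(\theta)\lesssim\delta T$. □

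### E. Extension to multiple splits

The law of $\theta'$ depends only on $\theta$ and $\delta$. By linearity of expectation, the upper bound therefore holds when $\mathcal U$ is averaged over any family of normalized training and validation splits, as in the cross-validation model of [4, Section II-E]. The proof of Theorem II.2 used only the strong convexity of $f$, so it also covers other convex losses with a ridge term.

## III. Lower Bound

We prove a stronger statement, which also rules out groupings that are only approximately sparse. For $K\ge1$, let
$$\alpha_K(\theta)=\frac1T\sum_{t,l:\ \theta_{t,l}\ge1/K}\theta_{t,l}$$
be the fraction of the total membership carried by entries of size at least $1/K$.

**Theorem III.1.** *For every $n\ge2$ and $\epsilon>0$, there are a normalized instance with $P=T=8n2^n$ and $X_t=X_t^{\rm(val)}=I$, and a grouping $\theta^\star\in\Theta_{T/8}$, such that for all $\theta\in\Theta$ and $K\ge1$,*
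$$\frac{\mathcal U(\theta)-\mathcal U(\theta^\star)}T\ \ge\ c\,\frac{\alpha_K(\theta)^2}{\log^2(2K)}-\frac C{n^2}.$$

The tasks will sit on the vertices of a directed graph. The data reward a grouping if the membership distribution at each vertex is the average of those at its two successors, and these two have disjoint supports. Entropy would then drop by one bit per step on average, which is impossible in a finite graph. This requirement can be met approximately, but only with very small memberships.

### A. Synthetic dataset

**Graph.** Let $V=\mathbb Z_n\times\{0,1\}^{\mathbb Z_n}$. The two permutations
$$\pi_b(i,x)=(i+1,\ x\oplus b\,e_i),\qquad b\in\{0,1\},$$
define the wrapped butterfly on $V$. For each $v$, create the edges $\{v,\pi_0v\}$ and $\{v,\pi_1v\}$, and the *sibling edge* $\{\pi_0v,\pi_1v\}$. The result is a 6-regular multigraph without loops.

**Regression matrix.** Place eight tasks at each vertex. In the copy of $\mathbb R^8$ at $v$, fix an orthonormal Hadamard basis $h_{v,0},\dots,h_{v,7}$, with entries $\pm1/\sqrt8$ and $h_{v,0}=\mathbf 1/\sqrt8$. Assign $h_{v,1},\dots,h_{v,6}$ to the six edges at $v$. Each edge thus receives two vectors, one at each endpoint.

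Define $W^\star\in\mathbb R^{T\times T}$ by $W^\star h_{v,0}=30h_{v,0}$ and $W^\star h_{v,7}=h_{v,7}$, and let it act on the plane of each edge by
$$B=\frac12\begin{bmatrix}\sqrt3&1\\1&\sqrt3\end{bmatrix}.$$
All singular values of $W^\star$ lie in $[1/3,30]$. Since $B$ has unit columns and determinant $1/2$, for $x,y\ge0$ we have

$$\|B\operatorname{diag}(x,y)\|_{\rm tr}=\psi(x,y):=\sqrt{x^2+xy+y^2}.\tag{12}$$

Let $W^{\rm s}$ agree with $W^\star$ on the planes of the sibling edges and vanish on their orthogonal complement. Put $\Xi=W^\star-3W^{\rm s}$.

**Reference grouping.** Let $\nu_v^j$ be the law of the vertex reached from $v$ after $j$ steps, each applying $\pi_0$ or $\pi_1$ independently with probability $1/2$. Set $\gamma_j=\frac2n\sin^2(\pi j/n)$, so that $\gamma_0=\gamma_n=0$ and $\sum_{j=1}^{n-1}\gamma_j=1$. The groups of $\theta^\star$ are indexed by $V$, and all eight tasks at $v$ have the membership vector
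$$q_v=\sum_{j=1}^{n-1}\gamma_j\nu_v^j.$$

**Outputs.** Fix $G^\star\in\partial\Omega_{\theta^\star}(W^\star)$. We use identity designs, $\lambda=1+\epsilon$, and the output matrices

$$Y=(1+\epsilon)(W^\star+G^\star),\qquad Y^{\rm(val)}=W^\star+\Xi/12.\tag{13}$$

Here $R\le32$ and $\|Y^{\rm(val)}\|_F\le33\sqrt T$. Dividing $Y$, $Y^{\rm(val)}$ and $\lambda$ by 40 normalizes the instance and divides $\mathcal U$ by 1600. We may therefore work with (13).

### B. The defect of a grouping

For $x,y\ge0$, let $\zeta(x,y)=\psi(x,y)-(4x+5y)/\sqrt{28}$. The identity $\psi^2-(4x+5y)^2/28=3(2x-y)^2/28$ gives

$$\frac3{56}\frac{(2x-y)^2}{x+y}\le\zeta(x,y)\le\frac3{28}\frac{(2x-y)^2}{x+y},\tag{14}$$

with the convention $0/0=0$.

For $d\in[0,1]^T$, let $\bar d_v$ and $r_v$ be the mean and the root mean square of its eight entries at $v$. Thus $\bar d_v\le r_v\le\sqrt8\,\bar d_v$. Let $s_v$ and $o_v$ be the larger and the smaller of $r_{\pi_0v}$ and $r_{\pi_1v}$. We define the *defect* by
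$$\mathcal D(d)=\sum_v\zeta(r_v,s_v),\qquad \mathcal D(\theta)=\sum_l\mathcal D(\theta_l).$$

**Lemma III.1.** *With $\kappa=28+\sqrt7$, every grouping satisfies*
$$\Omega_\theta(W^\star)-3\Omega_\theta(W^{\rm s})\ge\kappa|V|+\mathcal D(\theta).$$
*Moreover, $\langle G^\star,\Xi\rangle=\kappa|V|+\mathcal D(\theta^\star)$.*

*Proof.* Fix a column $d$. Let $D=\operatorname{diag}(d)$, and let $D_v$ be its block at $v$. For every $i$ we have $\|D_vh_{v,i}\|=r_v$ and $\langle h_{v,i},D_vh_{v,i}\rangle=\bar d_v$. If $r_v>0$, the unit vector $D_vh_{v,i}/r_v$ is therefore at distance $\rho_v=(2-2\bar d_v/r_v)^{1/2}$ from $h_{v,i}$.

Let $O_v$ be the plane rotation taking $h_{v,0}$ to $D_vh_{v,0}/r_v$. Since $\|O_v-I\|=\rho_v$, the unit vectors $D_vh_{v,i}/r_v$ and $O_vh_{v,i}$ are within distance $2\rho_v$ of each other. Hence
$$r_v-4(r_v-\bar d_v)\le\langle h_{v,i},D_vO_vh_{v,i}\rangle\le r_v,$$
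with equality on the right for $i=0$. If $r_v=0$, this holds with $O_v=I$.

Put $O=\bigoplus_vO_v$. The trace norm of a matrix is at least the sum of the trace norms of its diagonal blocks [13]. Apply this to $W^\star DO$, with the blocks used to define $W^\star$. The compression of $DO$ to an edge plane is diagonal, because the two basis vectors lie at different vertices. Also, the left side of (12) is 1-Lipschitz in each argument on $\mathbb R$. We obtain
$$\|W^\star D\|_{\rm tr}=\|W^\star DO\|_{\rm tr}\ge31\sum_vr_v+\sum_{\text{edges }\{v,v'\}}\psi(r_v,r_{v'})-28\sum_v(r_v-\bar d_v).$$

On the other hand, $D$ maps the two vectors of an edge $\{v,v'\}$ to orthogonal vectors of lengths $r_v$ and $r_{v'}$. The triangle inequality thus gives $\|W^{\rm s}D\|_{\rm tr}\le\sum_v\psi(s_v,o_v)$.

For $0\le o\le s$ we have $\psi(r,o)\ge r+o/2$ and, by convexity, $\psi(s,o)\le s+(\sqrt3-1)o$. Since $\frac52-2\sqrt3>\frac5{\sqrt{28}}-2$, it follows that
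$$\psi(r,s)+\psi(r,o)-2\psi(s,o)\ge\Big(1+\tfrac4{\sqrt{28}}\Big)r+\Big(\tfrac5{\sqrt{28}}-2\Big)(s+o)+\zeta(r,s),$$
with equality if $o=0$. Because $\pi_0,\pi_1$ are permutations, $\sum_v(s_v+o_v)=2\sum_vr_v$. The linear terms therefore sum to $(\sqrt7-3)\sum_vr_v$, and
$$\|W^\star D\|_{\rm tr}-3\|W^{\rm s}D\|_{\rm tr}\ge\kappa\sum_vr_v-28\sum_v(r_v-\bar d_v)+\mathcal D(d)\ge\kappa\sum_v\bar d_v+\mathcal D(d).$$
Summing over the columns proves the first claim.

For a column of $\theta^\star$, each $D_v$ is scalar, so $W^\star D$ is block diagonal. In addition $o_v=0$. Indeed, if $v=(i,x)$, a walk of fewer than $n$ steps from $\pi_bv$ leaves bit $i$ equal to $x_i\oplus b$, so $q_{\pi_0v}$ and $q_{\pi_1v}$ have disjoint supports. The first claim therefore holds with equality for $\theta^\star$.

Block diagonality also gives
$$\langle G^\star,W^\star\rangle=\Omega_{\theta^\star}(W^\star)=\Omega_{\theta^\star}(W^{\rm s})+\Omega_{\theta^\star}(W^\star-W^{\rm s}).$$
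As $\langle G^\star,\cdot\rangle\le\Omega_{\theta^\star}$, this forces $\langle G^\star,W^{\rm s}\rangle=\Omega_{\theta^\star}(W^{\rm s})$. The second claim follows. □

**Lemma III.2.** *We have $\mathcal D(\theta^\star)\le2\pi^2|V|/n^2$. For every grouping $\theta$ and every $K\ge1$,*
$$\mathcal D(\theta)\ge\frac{\alpha_K(\theta)^2\,|V|}{42\log_2^2(6eK)}.$$

*Proof.* The measures $\nu_v^1,\dots,\nu_v^n$ have disjoint supports, and $q_{\pi_0v}+q_{\pi_1v}=2\sum_{j=1}^n\gamma_{j-1}\nu_v^j$. By homogeneity of $\zeta$ and (14),
$$\frac{\mathcal D(\theta^\star)}{|V|}=\sum_{j=1}^n\zeta(\gamma_j,2\gamma_{j-1})\le\sum_{j=1}^n\big(\sqrt{\gamma_j}-\sqrt{\gamma_{j-1}}\big)^2\le\frac{2\pi^2}{n^2}.$$

For the second claim we use a truncated entropy. Let $\tau=1/(3K)$ and $\phi(x)=x\,(\log_2(2x/\tau))_+$, with $\phi(0)=0$. On $[0,1]$ this function is nonnegative and Lipschitz with constant $\ell=\log_2(6eK)$. Moreover, $\phi(x)-2\phi(x/2)$ is nonnegative, and equals $x$ when $x\ge\tau$. For each column,
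$$\phi(r_v)\le\phi(s_v/2)+\tfrac\ell2|2r_v-s_v|\le\phi(r_{\pi_0v}/2)+\phi(r_{\pi_1v}/2)+\tfrac\ell2|2r_v-s_v|.$$
Summing over $v$ gives
$$\sum_{v:\,r_v\ge\tau}r_v\le\frac\ell2\sum_v|2r_v-s_v|.$$

Now sum over the columns. An entry of size at least $1/K$ at $v$ forces $r_v\ge\tau$, so the left side totals at least $\alpha_K(\theta)|V|$. The total of $r_v+s_v$ over all vertices and columns is at most $3\sqrt8\,|V|\le9|V|$. The Cauchy–Schwarz inequality and (14) then give
$$\alpha_K(\theta)|V|\le\frac\ell2\Big(\frac{56}3\mathcal D(\theta)\Big)^{1/2}(9|V|)^{1/2}.\qquad\square$$

### C. From the defect to the validation error

**Lemma III.3.** *If $\theta\in\Theta$ and $G\in\partial\Omega_\theta(W^\star+\Delta)$, then $\langle G,W^\star\rangle\ge\Omega_\theta(W^\star)-6\|\Delta\|_F^2$.*

*Proof.* For each $l$, restrict to the support of $\theta_l$ and set $D=\operatorname{diag}(\theta_l)$ and $S=(DW^{\star\top}W^\star D)^{1/2}$. The square root is operator monotone [13], so $S\succeq D/3$ and $DS^{-1}D\preceq3D$.

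Apply the inequality $\|A\|_{\rm tr}\le\frac12\operatorname{tr}(AS^{-1}A^\top)+\frac12\operatorname{tr}S$ to $A=(W^\star+\Delta')D$. It is an equality at $\Delta'=0$. Summing over $l$, we find a matrix $G_0$ such that
$$\Omega_\theta(W^\star+\Delta')\le\Omega_\theta(W^\star)+\langle G_0,\Delta'\rangle+\tfrac32\|\Delta'\|_F^2\quad\text{for all }\Delta'.$$
By convexity, $G_0$ is the gradient at $W^\star$, so the affine part is also a lower bound. Since $\langle G,W^\star+\Delta\rangle=\Omega_\theta(W^\star+\Delta)$, the subgradient inequality gives
$$\Omega_\theta(W^\star)-\langle G,W^\star\rangle\le\Omega_\theta(W^\star)-2\Omega_\theta(W^\star+\Delta)+\Omega_\theta(W^\star+2\Delta)\le6\|\Delta\|_F^2.\qquad\square$$

*Proof of Theorem III.1.* By (13), the matrix $W^\star+\Delta$ equals $\hat W(\theta)$ exactly when $G=G^\star-\Delta$ belongs to $\partial\Omega_\theta(W^\star+\Delta)$. In particular, $\hat W(\theta^\star)=W^\star$.

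For any $\theta$, let $\Delta=\hat W(\theta)-W^\star$. Lemmas III.1 and III.3, together with $\langle G,W^{\rm s}\rangle\le\Omega_\theta(W^{\rm s})$, yield
$$\langle G^\star-\Delta,\Xi\rangle\ge\kappa|V|+\mathcal D(\theta)-6\|\Delta\|_F^2.$$
Subtracting the value of $\langle G^\star,\Xi\rangle$, we get
$$12\big(\mathcal U(\theta)-\mathcal U(\theta^\star)\big)=6\|\Delta\|_F^2-\langle\Delta,\Xi\rangle\ge\mathcal D(\theta)-\mathcal D(\theta^\star).$$
Lemma III.2 and $T=8|V|$ complete the proof. □

*Proof of the lower bound in Theorem II.1.* If $\theta$ has at most $KT$ nonzero entries, those smaller than $1/(2K)$ sum to at most $T/2$. Hence $\alpha_{2K}(\theta)\ge1/2$. Apply Theorem III.1 with $2K$ in place of $K$ and $n=\lceil C_0\log K\rceil$, for a large constant $C_0$. □

**Remark III.1.** This proof only needs an *average* of $K$ groups per task, and it uses $T\le K^C$ tasks. By (2), every such grouping also satisfies $\|\hat W(\theta)-\hat W(\theta^\star)\|_F\gtrsim\sqrt T/\log^2K$.

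**Remark III.2.** In the instance of Theorem III.1, every minimizer $\theta$ of $\mathcal U$ over $\Theta_L$ with $L\ge T/8$ satisfies $\alpha_K(\theta)\lesssim\log(2K)/\log T$. For large $T$, every optimal grouping thus puts at least half of its total membership on entries smaller than $T^{-c}$.

## IV. Conclusion

Any fractional grouping can be replaced by one in which each task belongs to boundedly many groups, with little change to the estimator. For accuracy $\delta$, an overlap of $\exp(\delta^{-1/2+o(1)})$ is sufficient and, in the worst case, necessary. The cost comes from groups whose memberships range over many scales.

Our guarantee is relative to the scale $R$, which contains $\lambda/\mu$, and the rounding may increase the total number of groups by a factor $O(\log K)$. It remains open whether this increase can be avoided, and which power of $\log\log K$, if any, belongs in Theorem II.1.

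## References

[1] A. Argyriou, T. Evgeniou, and M. Pontil, "Convex multi-task feature learning," *Machine Learning*, vol. 73, no. 3, pp. 243–272, 2008.

[2] T. K. Pong, P. Tseng, S. Ji, and J. Ye, "Trace norm regularization: Reformulations, algorithms, and multi-task learning," *SIAM J. Optim.*, vol. 20, no. 6, pp. 3465–3489, 2010.

[3] Z. Kang, K. Grauman, and F. Sha, "Learning with whom to share in multi-task feature learning," in *Proc. International Conference on Machine Learning*, 2011, pp. 521–528.

[4] J. Frecon, S. Salzo, and M. Pontil, "Unveiling groups of related tasks in multi-task learning," in *Proc. International Conference on Pattern Recognition*, 2020.

[5] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[6] J. Frecon, S. Salzo, and M. Pontil, "Bilevel learning of the group lasso structure," in *Advances in Neural Information Processing Systems 31*, 2018.

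[7] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford, "Sparsifying sums of norms," arXiv:2305.09049, 2023.

[8] V. Reis and T. Rothvoss, "Linear-size $\ell_1$ sparsifiers," arXiv:2606.28147, 2026.

[9] M. Qi and T. Li, "The non-overlapping statistical approximation to overlapping group lasso," arXiv:2211.09221, 2022.

[10] B. Simon, "Semiclassical analysis of low lying eigenvalues. I. Non-degenerate minima: Asymptotic expansions," *Ann. Inst. H. Poincaré A*, vol. 38, pp. 295–308, 1983.

[11] W. van Dam and P. Hayden, "Universal entanglement transformations without communication," *Phys. Rev. A*, vol. 67, 060302, 2003.

[12] D. Leung, B. Toner, and J. Watrous, "Coherent state exchange in multi-prover quantum interactive proof systems," arXiv:0804.4118, 2008.

[13] R. Bhatia, *Matrix Analysis*. Springer, 1997.
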